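# Frozen links and stalled iterations in quantile partially linear single-index models

Claude

*Autonomous unpublished manuscript*

**Abstract**

Zhang, Lian and Yu fit quantile partially linear single-index models by alternating between spline and regression coefficients. They then select variables with the spline frozen at its full-model value. We show that the oracle covariance asserted for this selector is false. Under their model assumptions, with a nondegenerate index density and polynomially many knots, we obtain the correct limit law. If the error density at the quantile is constant, the worst variance ratio to the oracle is exactly $1+\nu^2/\{4(1-\nu)\}$, where $\nu$ measures concurvity. After $k$ passes with the best fixed extrapolation weights, it is exactly $\coth^2\{k\operatorname{arcosh}(2/\nu-1)\}$.

Iterating to convergence has a limit of its own. Take a univariate index, errors independent of the covariates with a regular density, and $K$ basis functions with $n^{1/5}\le K\le n^{1-c}$. The rest points of the alternating algorithm are then all asymptotically equivalent to the joint minimizer if and only if $K=o(\sqrt n)$. For larger $K$ we derive the scaling limit of the algorithm run at finite precision. It stalls on an explicit convex body of size $K/n$, although the joint minimizer remains root-$n$ normal.

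*Keywords:* Backfitting, check loss, oracle property, polynomial splines, regression rank scores, SCAD, zonoid.

## 1. Introduction

This paper is motivated by two computational shortcuts in the analysis of the Boston housing data by Zhang, Lian and Yu [23]. They model a conditional quantile as $g(X^\top\gamma)+Z^\top\beta$ and approximate $g$ by a spline. To fit the model, they alternate between two linear quantile regressions, one for the spline and one for $(\gamma,\beta)$. To select variables, they freeze the spline at its full-model estimate and add the SCAD penalty of Fan and Li [6]. Their Theorems 3 and 4 assert that the result has the limit law of the oracle estimator, which knows the relevant variables. We determine what these shortcuts cost and how much of the cost further iteration can remove.

Oracle properties are known for profile methods, which refit the link whenever the coefficients change; see Liang et al. [12] for mean regression. A plugged-in nuisance estimate generally affects the asymptotic variance (Newey [15]). Wang and Leng [19] need a covariance condition to obtain oracle efficiency from a penalized quadratic approximation. The failure found here belongs to this circle of ideas. Its one-pass worst case is the Kantorovich bound familiar from least squares (Watson [20]). For several passes we combine the inequality of Bhatia and Davis [2] with Chebyshev arguments from numerical linear algebra [7, 14].

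Backfitting and profiling are compared for general criteria by Van Keilegom and Carroll [18], and Lee et al. [11] study backfitting in additive quantile models. In optimization, it is known that coordinate descent can stop short on a nonsmooth objective [16, 22]. We know of no earlier result that locates the stopping point on a statistical scale. The rate $K\asymp\sqrt n$ also appears in the bias of two-step estimators with many covariates [3], while least squares in the partially linear model tolerates many more terms [4]. In our setting the bias comes from the algorithm alone.

Our contributions are as follows.

1. We find the limit law of the frozen-link selector, which refutes the covariance in Theorems 3 and 4 of [23]. Selection can be worse than no selection by an arbitrarily large factor.
2. For a constant error density at the quantile, we find the exact worst-case loss after $k$ passes. We also prove a lower bound that covers data-dependent extrapolation.
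3. For a univariate index and independent errors, we show that $K=o(\sqrt n)$ is the exact limit for alternating minimization.
4. In that setting we identify, with its constant, where the finite-precision algorithm stops from a suitably close start.

The last two results need more than uniform empirical process bounds, because the effect to be computed is as large as the usual remainder. It comes from the $K$ observations that a quantile spline interpolates. Knight [9] studied such observations in fixed dimension. Our main technical step shows, with exponentially small error probability as $K\to\infty$, that their rank scores average to the midpoint of their range.

Section 2 sets up the model. Section 3 treats variable selection, Section 4 treats the alternating algorithm, and Section 5 gives examples in closed form. All proofs are in the Appendix. References to [23] follow the accepted manuscript.

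## 2. Quantile partially linear single-index models

### 2.1. Estimation

We observe $n$ independent copies of $(Y,X,Z)\in\mathbb R\times\mathbb R^q\times\mathbb R^p$, where
$$Y=g(X^\top\gamma_0)+Z^\top\beta_0+e,\qquad \Pr(e\le0\mid X,Z)=\tau,$$
$|\gamma_0|=1$ and $\gamma_{01}>0$. The free parameter is $\xi=(\gamma_2,\dots,\gamma_q,\beta^\top)^\top$. Put $U=X^\top\gamma_0$.

Let $\mathbf B$ be the vector of $K$ uniform B-splines of order $s$ on the support of $U$, normalized to sum to one. Outside that interval, splines are continued by their end polynomials. With $g_\delta=\mathbf B^\top\delta$, $\psi(x)=\tau-\mathbf 1(x<0)$ and $\rho_\tau(x)=x\psi(x)$, the criterion is
$$L_n(\xi,\delta)=\sum_{i=1}^n\rho_\tau\{Y_i-g_\delta(X_i^\top\gamma)-Z_i^\top\beta\}.$$
The full-model estimator $(\hat\xi,\hat\delta)$ is a local minimizer of $L_n$.

### 2.2. Large-sample setting

Let $f_0=f(0\mid X,Z)$ be the conditional error density at zero. Let $D$ be the gradient of $g(X^\top\gamma)+Z^\top\beta$ with respect to $\xi$ at $\xi_0$, and put $\pi(U)=\mathrm E(f_0D\mid U)/\mathrm E(f_0\mid U)$. Define
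$$M=\mathrm E(f_0D^{\otimes2}),\qquad \Phi=\mathrm E[f_0\{D-\pi(U)\}^{\otimes2}],\qquad \Sigma=\tau(1-\tau)\mathrm E[\{D-\pi(U)\}^{\otimes2}].$$
Thus $M$ is the curvature of the loss when the link is frozen, and $\Phi$ is its curvature when the link is refitted. We assume the following.

- **(A1)** $X$ and $Z$ are bounded.
- **(A2)** Uniformly in the covariates, $f(\cdot\mid X,Z)$ is bounded, and near zero it is Lipschitz and bounded away from zero.
- **(A3)** $g$ is Hölder of order $d\ge2$.
- **(A4)** $\pi$ is Hölder of order $d'\ge1$, and $s\ge\max(d,d')+1$.
- **(A5)** $\Phi$ is positive definite.
- **(A6)** $U$ is supported on an interval, on which its density is bounded and bounded away from zero.

Conditions (A1)–(A5) follow [23], and (A6) is the usual design condition for splines. The *concurvity* $\nu\in[0,1)$ is the largest eigenvalue of $I-M^{-1}\Phi$.

## 3. Penalized variable selection with a frozen link

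Write $\xi=(\xi_1,\xi_2)$, where $\xi_1$ collects the coordinates that are nonzero at the truth and $\xi_{02}=0$. Matrices are partitioned in the same way. The oracle estimator $\xi^o$ comes from a joint local minimizer of $L_n$ subject to $\xi_2=0$.

A *pass from $y$* first computes a minimizer $\hat\delta(y)$ of $L_n(y,\cdot)$. It then returns a local minimizer in $\xi$ of
$$L_n\{\xi,\hat\delta(y)\}+n\sum_{j=1}^qp_{\lambda_1}(|\gamma_j|)+n\sum_{j=1}^pp_{\lambda_2}(|\beta_j|),\tag{1}$$
where $p_\lambda$ is the SCAD penalty. We also allow the spline in (1) to be linearized in $\gamma$ around $y$. With $y=\hat\xi$ and $\hat\delta(y)=\hat\delta$, these two versions are criteria (2) and (3) of [23].

A *$k$-pass scheme* starts with $\xi^{[0]}=\hat\xi$. It obtains $\xi^{[j]}$ by a pass from an affine combination of $\xi^{[0]},\dots,\xi^{[j-1]}$, and reports an affine combination $\bar\xi$ of $\xi^{[1]},\dots,\xi^{[k]}$. The weights may depend on the data but must be $O_p(1)$. The *plain* scheme always uses the latest iterate, so the estimator of [23] is the plain scheme with $k=1$.

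Put $\epsilon_n=(K\ln n/n)^{1/2}+K^{-d}$, and assume:

- **(A7)** $K\asymp n^\alpha$ with $\max\{1/(4d-2),1/(2d+2d')\}<\alpha<1/4$. Also $\lambda_j\to0$ and $\lambda_j/\epsilon_n\to\infty$ for $j=1,2$.

This covers every polynomial choice of $K$ allowed in Theorem 3 of [23]. Call an estimator *localized* if it is within $O_p(\epsilon_n)$ of the truth, with splines measured in $L^2$. The full-model estimator of [23] is localized, as is any root-$n$ consistent estimator of $\xi$. Finally, put
$$A=I-M_{11}^{-1}\Phi_{11},\qquad \Gamma=M_{11}^{-1}M_{12}-\Phi_{11}^{-1}\Phi_{12}.$$

**Theorem 1.** *Under (A1)–(A7), localized versions of all the estimators above exist with probability tending to one. For any such versions, $\Pr(\bar\xi_2=0)\to1$ and*
$$\bar\xi_1=\xi_1^o+P(A)\Gamma\hat\xi_2+o_p(n^{-1/2}).\tag{2}$$
*Here $P$ is a polynomial of degree less than $k$, determined by the weights, with $P(1)=1$. Moreover,*
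$$\sqrt n\,(\xi^o_1-\xi_{01},\ \hat\xi-\xi_0)\rightsquigarrow(\Phi_{11}^{-1}S_1,\ \Phi^{-1}S),\qquad S\sim\mathcal N(0,\Sigma).$$
*The plain scheme has $P(x)=x^{k-1}$, and it satisfies $\bar\xi=\xi^o+o_p(n^{-1/2})$ if and only if $\Gamma=0$. A localized fixed point of a pass always equals $\xi^o+o_p(n^{-1/2})$.*

The frozen spline has absorbed part of the error in $\hat\xi_2$. When $\xi_2$ is set to zero, that error moves into the retained coefficients. The proof in [23] misses this in its last step, which applies the theory of the joint estimator to the reduced model without refitting the spline. The sparsity conclusion of [23] is correct, and a joint refit of the selected model restores the oracle law.

To measure the loss, suppose $f_0$ is constant and put $\sigma^2=\tau(1-\tau)/f_0$. For fixed weights, let $\mathcal I$ be the largest ratio of the asymptotic variance of $c^\top\bar\xi_1$ to that of $c^\top\xi_1^o$, over $c\ne0$.

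**Theorem 2.** *Fix $\nu\in(0,1)$, and define $\omega>0$ by $\cosh\omega=2/\nu-1$. Consider all models satisfying (A1)–(A7) with constant $f_0$ and concurvity at most $\nu$.*

*(i) For a scheme with fixed weights, the maximum of $\mathcal I$ over these models is*
$$1+\max_{0\le x\le\nu}P(x)^2\,\frac{x(\nu-x)}{1-\nu}.$$
*For the plain scheme this equals*
$$1+\frac{(2k-1)^{2k-1}}{(2k)^{2k}}\,\frac{\nu^{2k}}{1-\nu}.$$

*(ii) The smallest such maximum among $k$-pass schemes is $\coth^2(k\omega)$.*

*(iii) There is one such model, with $k$ relevant linear covariates and one irrelevant one, in which every $k$-pass scheme, even with data-dependent weights, satisfies*
$$\frac n{\sigma^2}(\bar\xi-\xi^o)^\top\Phi(\bar\xi-\xi^o)\ge\frac{W_n}{\sinh^2(k\omega)}-o_p(1),\qquad W_n\rightsquigarrow\chi_1^2.$$

No fixed number of passes keeps the loss bounded as $\nu\to1$. The plain scheme needs on the order of $(1-\nu)^{-1}$ passes, and the best scheme on the order of $(1-\nu)^{-1/2}$. The extremal models have centered linear covariates, so centering does not remove the problem.

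## 4. The alternating algorithm

Theorem 1 suggests iterating until nothing changes, as Section 4 of [23] does for the unpenalized fit. We now find how many knots that algorithm can tolerate. We take $q=1$, so that $\xi=\beta$, $D=Z$ and $L_n$ is convex. In addition to (A1)–(A6), assume:

- **(B1)** $U$ has support $[0,1]$, and $u\mapsto\mathrm E(|Z^\top v|\mid U=u)$ is continuous for each $v$.
- **(B2)** $e$ is independent of $(U,Z)$. Its density $f$ is positive, and $\int f(y-x)^2/f(y)\,dy\le1+Cx^2$ for small $x$.
- **(B3)** $n^{1/5}\le K\le n^{1-c}$ for some $c>0$.

Normal, Student and Laplace errors satisfy (B2). A *sweep* from $\beta$ computes $\hat\delta(\beta)$ and then minimizes $L_n\{\cdot,\hat\delta(\beta)\}$. We call $\beta$ a *rest point* if, for some $\delta$, each of $\beta$ and $\delta$ minimizes $L_n$ given the other.

**Theorem 3.** *Let $q=1$ and assume (A1)–(A6) and (B1)–(B3). The joint minimizer satisfies $\sqrt n(\hat\beta-\beta_0)\rightsquigarrow\mathcal N(0,\sigma^2\Phi^{-1})$. The supremum of $\sqrt n\,|\beta-\hat\beta|$ over all rest points tends to zero in probability if and only if $K=o(\sqrt n)$.*

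To describe what happens beyond this threshold, define
$$h(v)=\frac12\int_0^1\mathrm E(|Z^\top v|\mid U=u)\,du,\qquad \|x\|_\star=\sup_{v\ne0}\frac{x^\top\Phi v}{h(v)}.$$
The unit ball of $\|\cdot\|_\star$ is $\Phi^{-1}\mathcal Z$, where $\mathcal Z=\{z:z^\top v\le h(v)\text{ for all }v\}$ is a zonoid. Put
$$\mathcal T(x)=x+\operatorname*{arg\,min}_v\Big\{x^\top\Phi v+h(v)+\tfrac12v^\top Mv\Big\}.\tag{3}$$
This is a proximal step with dry friction, in the terminology of [1]. It does not move until the force $-\Phi x$ leaves $\mathcal Z$.

From now on, $\beta$ is stored on the grid $\mathcal G_n=n^{-a_0}\mathbb Z^p$, where $a_0\ge1$ is any fixed number. Let $\beta^+$ be the result of a sweep from $\beta$, rounded to the nearest grid point. Write $x=(n/K)(\beta-\hat\beta)$ and $x^+=(n/K)(\beta^+-\hat\beta)$.

**Theorem 4.** *Under the conditions of Theorem 3, suppose $\liminf K/\sqrt n>0$. Let $r_n\to0$ and $\eta>0$. With probability tending to one, the following hold for all $\beta\in\mathcal G_n$ with $|\beta-\beta_0|\le r_n$.*

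*(a) $|x^+-\mathcal T(x)|\le\eta(1+|x|)$.*

*(b) If $\|x\|_\star\le1-\eta$, the sweep returns $\beta$ exactly, before any rounding.*

**Theorem 5.** *Under the conditions of Theorem 4, let $\beta^{(j)}$ be the rounded iterates from a possibly data-dependent $\beta^{(0)}\in\mathcal G_n$. Suppose either that $\beta^{(0)}-\beta_0=O_p(K/n)$, or that $\beta^{(0)}$ is consistent and $M-\Phi$ is positive definite. For each $\varepsilon\in(0,1/2)$, the following holds with probability tending to one. If $\|x^{(0)}\|_\star\le1-\varepsilon$, the algorithm never moves. Otherwise,*
$$1-2\varepsilon\le\inf_j\|x^{(j)}\|_\star\le\limsup_{j\to\infty}\|x^{(j)}\|_\star\le1+\varepsilon.$$

An algorithm started outside $\hat\beta+(K/n)\Phi^{-1}\mathcal Z$ therefore ends at its boundary, however long it runs.

The knot range of [23] lies below this threshold, so Theorems 3–5 limit extensions of that paper and do not contradict it. They do not cover an unknown index or heteroscedastic errors. Theorem 3 concerns exact arithmetic, whereas the trajectory in Theorem 5 is established only for rounded iterates.

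## 5. Illustrations

In all three examples, $U$ is uniform on $[0,1]$ and $g(u)=\exp(u)$. The errors are normal with $\tau$-quantile zero and are independent of the covariates.

**Example 1.** (Selection is worse than no selection.) Let $q=1$. As in Example 2 of [23], let the linear covariates be independent and uniform on $[0,1]$, and take them independent of $U$. Suppose $p_1$ are relevant and $p_2$ are not. With cubic splines, $d=2$, $d'=1$, $K\asymp n^{2/9}$ and $\lambda_j=n^{-1/10}$, all hypotheses of Theorems 3 and 4 of [23] hold.

Here $\Phi=f_0I/12$ and $M=\Phi+f_0\mathbf 1\mathbf 1^\top/4$. Since $\Phi$ is diagonal, the unpenalized estimator of the relevant coefficients already has the oracle law. Every entry of $\Gamma$ equals $3/(1+3p_1)$. For the sum of the relevant coefficients, selection therefore multiplies the asymptotic variance by
$$1+\frac{9p_1p_2}{(1+3p_1)^2}.$$
This is about $1.90$ for $p_1=p_2=6$, the numbers used in [23], and it is unbounded in $p_2$. Theorem 1 covers every root-$n$ consistent local minimizer, so no local minimizer has the asserted law.

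**Example 2.** (Index coefficients are also affected.) Let $V_1,V_2$ be independent uniform variables on $[0,1]$, independent of $U$. Take
$$\gamma_0=(1,1,0)^\top/\sqrt2,\qquad X=U\gamma_0+\exp(-U)(-V_1/2,\ V_1/2,\ V_2)^\top,$$
and let $Z$ be an independent random sign. Then $D=(V_1,V_2,Z)^\top$. The same calculation gives a variance ratio of $25/16$ for $\gamma_2$.

**Example 3.** (Stalling.) Let $q=1$, $\tau=1/2$, and let $Z\in\{0,1\}$ be a fair coin independent of $U$. Then $h(v)=|v|/4$, $\Phi=f(0)/4$ and $M=f(0)/2$, and $\mathcal T$ preserves signs. Suppose $\liminf K/\sqrt n>0$ and (B3) holds. From a consistent start with $(n/K)(\beta^{(0)}-\beta_0)\to+\infty$, every limit point of the rounded algorithm equals
$$\hat\beta+\frac{K}{nf(0)}\{1+o_p(1)\}.$$
The offset is $K/\sqrt n$ standard errors. When $K\sim\sqrt n$, a nominal 95% interval centered there has limiting coverage of about 83%.

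## Appendix: Technical proofs

Throughout, $c$ and $C$ are positive constants and $\mathbb P_n$ is the empirical measure. A *cell* is an interval between adjacent knots. We use the following standard facts about splines [5].

- There are splines $g_K,\pi_K$ with $\|(g_K-g)^{(j)}\|_\infty\le CK^{j-d}$ for $j=0,1$, and $\|\pi_K-\pi\|_\infty\le CK^{-d'}$. The derivatives $g_K''$ and $\pi_K'$ are bounded.
- A spline $\varphi$ satisfies $\|\varphi'\|_2\le CK\|\varphi\|_2$ and $\|\varphi^{(j)}\|_\infty\le CK^{j+1/2}\|\varphi\|_2$ for $j\le2$. The second bound persists within $O(1/K)$ of the interval.
- The coefficients of the B-splines that are nonzero on a cell are at most $C$ times the supremum of $|\varphi|$ on that cell.
- If $\mathbf B(u_1),\dots,\mathbf B(u_K)$ are linearly independent and $u_1<\dots<u_K$, then $u_j$ lies in the support of $B_j$ (Schoenberg–Whitney).

Suppose a uniformly bounded class of functions has $L^2$ norms at most $\varsigma$ and is covered by $n^{CV}$ brackets of $L^1$ width $1/n$, where $V\ge1$. Bernstein's inequality and a union bound give, with probability tending to one,
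$$\sup_\phi|(\mathbb P_n-\mathrm E)\phi|\le C\{\varsigma(V\ln n/n)^{1/2}+V\ln n/n\}.\tag{A.1}$$
In each application below, the brackets come from a polynomially fine grid of $O(V)$ parameters. Indicators are bracketed using the bounded error density.

### A.1. Proofs for Section 3

For $\theta=(\xi,\delta)$, put $\|\theta\|=|\xi-\xi_0|+\|g_\delta-g\|_2$. Let $m_\theta$ be the fitted quantile function, either exact or linearized around some $y$, and let $D_\theta=\partial m_\theta/\partial\xi$. Write $m_0$ for the true quantile function and
$$\ell(\delta)=\mathrm E\{f_0D\,(g_\delta-g)(U)\}=\mathrm E\{f_0\pi(U)(g_\delta-g)(U)\}.$$

**Lemma 1.** *Fix $R\ge1$. With probability tending to one, uniformly for $\|\theta\|\le R\epsilon_n$ and $|y-\xi_0|\le R\epsilon_n$,*
$$c\|\theta\|^2-CR\epsilon_n^2\le\mathbb P_n\{\rho_\tau(Y-m_\theta)-\rho_\tau(e)\}\le C\|\theta\|^2+CR\epsilon_n^2,\tag{A.2}$$
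*where $c,C$ do not depend on $R$. On the same set, up to uniform errors $o_p(n^{-1/2})$,*
$$\mathbb P_n\psi(Y-m_\theta)D_\theta=\mathbb P_n\psi(e)D-\ell(\delta)-M(\xi-\xi_0),\tag{A.3}$$
$$\mathbb P_n\psi(Y-m_\theta)\pi_K(X^\top\gamma)=\mathbb P_n\psi(e)\pi(U)-\ell(\delta)-(M-\Phi)(\xi-\xi_0).\tag{A.4}$$

*Proof.* By (A7), $K^{3/2}\epsilon_n\ln n\to0$ and $K\epsilon_n^2+K^{-d'}\epsilon_n=o(n^{-1/2})$. The spline inequalities give $\|g_\delta'\|_\infty=O(1)$, $\|g_\delta''\|_\infty=O(K)$ and $\|g_\delta'-g'\|_2=O(K\epsilon_n)$. Hence, for both versions of $m_\theta$,
$$\|D_\theta-D\|_2=O(K\epsilon_n),\qquad \|m_\theta-m_0-(g_\delta-g)(U)-D^\top(\xi-\xi_0)\|_2=O(K\epsilon_n^2).$$
Also $\|m_\theta-m_0\|_\infty\to0$ and $\|\pi_K(X^\top\gamma)-\pi(U)\|_\infty=O(K^{-d'}+\epsilon_n)$.

By (A5) and (A6), $\|(g_\delta-g)(U)+D^\top(\xi-\xi_0)\|_2\asymp\|\theta\|$. By (A2), the expected excess loss is of exact order $\|m_\theta-m_0\|_2^2$. Now (A.1), with $V=K$ and $\varsigma=CR\epsilon_n$, gives (A.2).

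Let $(w,w_0)$ be either $(D_\theta,D)$ or $(\pi_K(X^\top\gamma),\pi(U))$. The function $\psi(Y-m_\theta)w-\psi(e)w_0$ has $L^2$ norm $O(\epsilon_n^{1/2}+K\epsilon_n+K^{-d'})$, which is $o\{(K\ln n)^{-1/2}\}$. By (A.1), its empirical mean is within $o_p(n^{-1/2})$ of its expectation. That expectation is $-\mathrm E\{f_0w(m_\theta-m_0)\}+O(\epsilon_n^2)$. Substituting the approximations above and using $\mathrm E\{f_0\pi(U)D^\top\}=M-\Phi$ gives (A.3) and (A.4). □

**Proof of Theorem 1.** We first prove existence. Hold either block fixed at a localized value, or leave both free, with or without the constraint $\xi_2=0$. For large $R$, (A.2) shows that the loss at $\|\theta\|=R\epsilon_n$ exceeds the loss obtained by setting the free blocks to $\xi_0$ or $g_K$. This gives localized local minimizers. By convexity, every minimizer $\hat\delta(y)$ is localized when $y$ is.

Almost surely, no parameter value gives more than $K+2(p+q)$ zero residuals. Indeed, the fitted values are a locally Lipschitz image of a space of at most that dimension, and the responses have a conditional density. One-sided derivatives of the loss therefore differ by $O(K)$ from the corresponding score sums, and $K=o(\sqrt n)$.

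By (A.3), the derivatives in $\xi_2$ are $O_p(n\epsilon_n)$ throughout the ball. There the penalty on each coordinate of $\xi_2$ has slope $n\lambda_j$, and all other penalty terms are constant. Moving a nonzero coordinate of $\xi_2$ toward zero thus strictly decreases (1). With probability tending to one, the localized local minimizers of (1) are therefore exactly those of the frozen loss on $\{\xi_2=0\}$.

Let $\tilde\xi$ result from a pass from $y$. Optimality of $\hat\delta(y)$ in the directions $\pi_K$ makes (A.4) equal to $o_p(n^{-1/2})$ at $(y,\hat\delta(y))$. Optimality of $\tilde\xi_1$ does the same for the first block of (A.3) at $(\tilde\xi,\hat\delta(y))$. Put $S_n=\mathbb P_n\psi(e)\{D-\pi(U)\}$. Subtraction eliminates $\ell$ and gives
$$[S_n+(M-\Phi)(y-\xi_0)-M(\tilde\xi-\xi_0)]_1=o_p(n^{-1/2}).\tag{A.5}$$
The same subtraction at the two joint minimizers gives
$$\hat\xi-\xi_0=\Phi^{-1}S_n+o_p(n^{-1/2}),\qquad \xi_1^o-\xi_{01}=\Phi_{11}^{-1}S_{n1}+o_p(n^{-1/2}).$$
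This proves the stated joint limit. Taking $y=\tilde\xi$ in (A.5) proves the claim about fixed points.

Up to $o_p(n^{-1/2})$, (A.5) makes $\tilde\xi_1-\xi^o_1$ an affine function of $y$. Its value is $\Gamma\hat\xi_2$ at $y=\hat\xi$, and $A(y_1-\xi_1^o)$ at $y=(y_1,0)$. If pass $j$ uses weights $w_0,\dots,w_{j-1}$, its polynomial is therefore $P_j(x)=w_0+x\sum_{i\ge1}w_iP_i(x)$. Induction gives (2).

It remains to treat the condition $\Gamma=0$. Choose a block upper triangular $T$ with $T^\top\Phi T=I$, and change coordinates by $\xi=T\xi'$. This preserves $\{\xi_2=0\}$ and replaces $A,\Gamma$ by $T_{11}^{-1}AT_{11}$ and $T_{11}^{-1}\Gamma T_{22}$. We may thus assume $\Phi=I$ and $I\preceq M\preceq\bar mI$, where $\bar m=1/(1-\nu)$.

The upper left block of $(M-I)(\bar mI-M)\succeq0$ gives $M_{12}M_{21}\preceq(M_{11}-I)(\bar mI-M_{11})$, as in [2]. Multiplying on both sides by $M_{11}^{-1}$ yields
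$$\Gamma\Gamma^\top\preceq w(A)^2,\qquad w(x)=\{x(\nu-x)/(1-\nu)\}^{1/2}.\tag{A.6}$$
Here $A$ is symmetric with spectrum in $[0,\nu]$. By (A.6), the range of $\Gamma$ is orthogonal to the kernel of $A$. Hence $A^{k-1}\Gamma=0$ only if $\Gamma=0$. The limit of $\sqrt n\hat\xi_2$ is nondegenerate, so the claim follows. □

**Proof of Theorem 2.** Use the coordinates with $\Phi=I$. Then $\Sigma=\sigma^2I$, so $\xi_1^o$ and $\hat\xi_2$ are asymptotically independent and $\mathcal I=1+\|P(A)\Gamma\|_{\rm op}^2$. Inequality (A.6) gives the upper bound in (i).

For sharpness, take nodes $x_1,\dots,x_l\in(0,\nu)$ and probability weights $\mu_1,\dots,\mu_l$. Put $m_j=1/(1-x_j)$ and define a symmetric matrix of order $l+1$ by
$$M_{11}=\operatorname{diag}(m_j),\quad (M_{12})_j=\{\mu_j(m_j-1)(\bar m-m_j)\}^{1/2},\quad M_{22}=1+\sum_j\mu_j(\bar m-m_j).$$
The Schur complements in $M-I$ and $\bar mI-M$ both vanish, so $I\preceq M\preceq\bar mI$.

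To realize this matrix, take $q=1$, $U$ uniform on $[0,1]$, a smooth link and independent normal errors. Set
$$Z=f_0^{-1/2}\{V+(M-I)^{1/2}\varphi(U)\},$$
where $V$ has independent random signs and $\varphi$ consists of the first $l+1$ nonconstant orthonormal polynomials on $[0,1]$. Let only the last coefficient be zero. Then $\Phi=I$, the frozen curvature is $M$, and
$$|P(A)\Gamma|^2=\sum_j\mu_jw(x_j)^2P(x_j)^2.\tag{A.7}$$
A single node attains the bound in (i). For $P(x)=x^{k-1}$, the maximum is at $x=\nu(2k-1)/(2k)$.

Now write $x=\nu(1+\cos\phi)/2$, so that $w(x)=\sin\phi/\sinh\omega$. The polynomial
$$P^*(x)=\frac{\sin k\phi}{\sin\phi}\cdot\frac{\sinh\omega}{\sinh k\omega}$$
has degree $k-1$ and $P^*(1)=1$. It is realized by an affine combination of the plain iterates. Since $wP^*=\sin k\phi/\sinh k\omega$, its worst case is $1+\sinh^{-2}(k\omega)=\coth^2(k\omega)$.

For the lower bound, take the $k$ nodes with $\phi_j=(j-\frac12)\pi/k$. Let $c_j$ be the value at 1 of the $j$th Lagrange polynomial; its sign is $(-1)^{j-1}$. Every admissible $P$ satisfies $\sum_jc_jP(x_j)=1$. Applied to $P^*$, this shows that $\mu_j=|c_j|/\{w(x_j)\sinh k\omega\}$ are probability weights. Applied to any $P$, it gives
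$$1\le\sinh(k\omega)\sum_j\mu_jw(x_j)|P(x_j)|.$$
By Cauchy–Schwarz, (A.7) is at least $\sinh^{-2}(k\omega)$ for all $P$ at once. This proves (ii). With (2) and $W_n=n\hat\xi_2^2/\sigma^2$, it also proves (iii). □

### A.2. Lemmas for Section 4

Write $b=\beta-\beta_0$, $e_i^\beta=e_i-Z_i^\top b$ and $\tilde Z_i=Z_i-\pi(U_i)$. Let $\hat g_\beta$ be a spline fit at $\beta$, with residuals $r_i$. Its optimality is equivalent to the existence of *rank scores* $a_i\in[\tau-1,\tau]$ such that
$$a_i=\psi(r_i)\ \text{ if }r_i\ne0,\qquad \sum_ia_i\mathbf B(U_i)=0;\tag{A.8}$$
see [8, 10]. Put $G(\beta)=\sum_ia_iZ_i$. Since $\rho_\tau(r)\ge a_ir$, with equality at $r_i$, the vector $-G(\beta)$ is a subgradient of the convex profile loss $\min_\delta L_n(\beta,\delta)$.

**Lemma 2.** *Let $r_n\to0$. For a large constant $C_0$, with probability tending to one, every fit with $|b|\le r_n$ satisfies*
$$\|\hat g_\beta-g\|_\infty\le\kappa:=C_0\{(K\ln n/n)^{1/2}+|b|\}.$$

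*Proof.* With probability tending to one, each cell contains between $cn/K$ and $Cn/K$ observations. Put $\bar e_i=e_i^\beta+(g-g_K)(U_i)$. For a polynomial $\Delta$ of degree less than $s$ on cell $j$, with supremum norm $x$ there, let
$$\Lambda_j(\Delta)=\frac Kn\sum_{U_i\in\text{cell }j}[\rho_\tau\{\bar e_i-\Delta(U_i)\}-\rho_\tau(\bar e_i)].$$
Each summand equals $-\Delta(U_i)\int_0^1\psi\{\bar e_i-t\Delta(U_i)\}\,dt$.

For $0<x\le1$, apply (A.1) to the functions $(\Delta/x)\psi(\bar e-t\Delta)$ restricted to a cell, with $V=1$ and $\varsigma^2=C/K$. Replacing $\bar e$ by $e$ changes $\mathrm E\Lambda_j$ by at most $Cx(|b|+K^{-2})$. After that replacement the expectation is of exact order $x^2$, because $|\Delta|\ge x/2$ on a fixed fraction of the cell. Since $K^{-2}\le(K/n)^{1/2}$, we obtain
$$cx^2-C\epsilon x\le\Lambda_j(\Delta)\le Cx^2+C\epsilon x,\qquad \epsilon=(K\ln n/n)^{1/2}+|b|.$$
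For $x>1$, convexity and the cell counts give $cx\le\Lambda_j(\Delta)\le Cx$. With $\phi(x)=\min(x^2,x)$, it follows that
$$c\phi(x)-C\epsilon^2\le\Lambda_j(\Delta)\le C\phi(x)+C\epsilon^2\quad\text{for all }x.$$

We finish with the hole-filling device of Widman [21]. Take $\Delta=\hat g_\beta-g_K$, with supremum norm $x_j$ on cell $j$, and fix a cell. Let $I_l$ be the set of cells within $ls$ cells of it, and put $E_l=\sum_{j\in I_l}\phi(x_j)$.

Delete from $\Delta$ all B-splines that are nonzero on $I_l$. The result vanishes on $I_l$, is unchanged outside $I_{l+1}$, and has norm at most $Cx_j$ on each remaining cell. Optimality gives $E_l\le C(E_{l+1}-E_l)+C(l+1)\epsilon^2$. Hence $E_l\le\vartheta E_{l+1}+C(l+1)\epsilon^2$ for a constant $\vartheta<1$. The sequence $E_l$ is eventually constant, so iteration gives $E_0\le C\epsilon^2$. □

Let $\mathcal E_\beta$ be the event that each cell contains at least $cn/K$ observations, $\|\hat g_\beta-g\|_\infty\le\kappa$, and at most $Cn\kappa$ indices have $|e_i^\beta|\le\kappa$. It depends only on $(U_i,e_i^\beta)_{i\le n}$. By Lemma 2 and root-$n$ uniform convergence of the empirical distribution of the $e_i$, these events hold simultaneously for $|b|\le r_n$ with probability tending to one.

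Let $\Pr_\beta$ denote the law with $\beta_0$ replaced by $\beta$. Under it, the $e_i^\beta$ are the errors and are independent of the covariates. By (B2) and Cauchy–Schwarz, every event $\mathcal A$ satisfies
$$\Pr(\mathcal A)\le\{\Pr\nolimits_\beta(\mathcal A)\exp(Cn|b|^2)\}^{1/2}.\tag{A.9}$$

**Lemma 3.** *Fix $\beta$. Almost surely on $\mathcal E_\beta$, the fit is unique and $H=\{i:r_i=0\}$ has $K$ elements. The vectors $\mathbf B(U_i)$, $i\in H$, are linearly independent, and $\tau-1<a_i<\tau$ for $i\in H$.*

*Proof.* The design has rank $K$, so some minimizer interpolates $K$ observations with independent design vectors [10]. Since the errors have a density, it interpolates no others.

Fix a candidate $H$, the signs of the other residuals, and $j\in H$. Let $\varphi$ be the spline equal to 1 at $U_j$ and to 0 at the other points of $H$. By (A.8), $a_j=-\sum_{i\notin H}a_i\varphi(U_i)$. The spline $\varphi$ is nonconstant on some cell. That cell contains an observation outside $H$, because it contains at most $s$ points of $H$.

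Given $(U_i)_{i\in H}$ and the cell of every observation, the sum therefore has no atoms. A finite union over candidates shows that $a_j\notin\{\tau-1,\tau\}$ almost surely. Any other minimizer must then also interpolate $H$, so the fit is unique. □

**Lemma 4.** *Let $w$ be a fixed function with $|w|\le1$, and let $\eta\in(0,1)$. There is $c>0$ such that, for large $n$ and all $|b|\le r_n$,*
$$\Pr\nolimits_\beta\Big[\mathcal E_\beta\cap\Big\{\Big|\sum_{i\in H}(a_i-\tau+\tfrac12)w(U_i)\Big|>\eta K\Big\}\Big]\le\exp(-cK).$$

*Proof.* Observations far from the fit enter (A.8) only through a sum. We smooth the law of that sum and then rotate the rank scores modulo one.

*Step 1: blocks.* Fix an integer $m\ge\max(s,8/\eta^2)$. Group the cells into at most $K/m$ full blocks of $m$ consecutive cells, plus one shorter block. Condition on the block of each observation. We may assume that each full block has at least $cn/K$ observations.

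By (A6), we can mark observations independently, with a fixed positive probability, so that a marked $U_i$ is uniform on its block. Call an observation *remote* if it is marked and $|e_i^\beta|>1$. On $\mathcal E_\beta$, remote observations lie outside $H$ and have $a_i=\psi(e_i^\beta)$. Their contribution to (A.8) from block $l$ is
$$T_l=\sum_{i\text{ remote in block }l}\psi(e_i^\beta)\mathbf B(U_i).$$
Only $J=m+s-1$ coordinates are involved. Given the number $N$ of terms, $T_l$ is an $N$-step random walk with a fixed step law $\mu$. It lies in a coset of the group $\mathbb G=\{x\in\mathbb R^J:\sum_jx_j\in\mathbb Z\}$.

*Step 2: smoothing.* We claim that, for each $x\in\mathbb G$, the total variation distance between $\mu^{*N}$ and its translate by $x$ tends to zero. The $x$ with this property form a subgroup.

Suppose some $\mu^{*j}$ and its translate by $x$ are not mutually singular. Then $\mu^{*j}$ dominates the convolution of a nonzero measure with the uniform law on $\{0,x\}$. The walk thus contains a summand $x\,\mathrm{Bin}(N',1/2)$, conditionally independent of the rest, with $N'\to\infty$ in probability. Binomial laws are asymptotically invariant under a unit shift, so $x$ is in the subgroup. This is the argument behind the Mineka coupling [13].

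The derivatives $\mathbf B'(u)$ on the block span $\{x:\sum_jx_j=0\}$, because a spline with zero derivative is constant. By the inverse function theorem, $\mu^{*(J-1)}$ dominates a multiple of Lebesgue measure on a ball in a translate of this hyperplane. The subgroup therefore contains the hyperplane. One further step, of either sign, gives such balls in two adjacent translates. So the subgroup is all of $\mathbb G$, proving the claim.

Let $\zeta_l$ have density proportional to $\exp(-\eta^2\|x\|_1/8)$ with respect to Haar measure on $\mathbb G$. Let $T_l'$ have the conditional law of $T_l$ and be independent of $\zeta_l$. By the claim and dominated convergence, we can couple the variables, independently across blocks, so that $\Pr_\beta(T_l\ne T_l'+\zeta_l)=o(1)$ uniformly in $l$. We keep $\zeta_l$ independent of $T_l'$ and the nonremote data jointly.

Call a block *exceptional* if the coupling fails or if it is the short block. By a binomial tail bound, there are at most $1+\eta K/(8m)$ exceptional blocks, except with probability $\exp(-K)$.

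*Step 3: a tilted problem.* Fix a set $\mathcal F$ of at most that many blocks, including the short one. Delete the remote observations in blocks outside $\mathcal F$, and add
$$-\delta^\top\sum_{l\notin\mathcal F}(T_l'+\zeta_l)$$
to the loss. Condition on all ingredients of this new problem except $\zeta=(\zeta_l)_{l\notin\mathcal F}$.

Consider a set $H$ of $K$ retained observations with independent design vectors, whose interpolant has no other zero residual. The analogue of (A.8) determines $(a_i)_{i\in H}$ as an affine function of $\zeta$. Let $\mathcal C_H$ be the set of $\zeta$ for which all these scores lie in $(\tau-1,\tau)$. On $\mathcal C_H$ the interpolant is the unique minimizer, so the sets $\mathcal C_H$ are disjoint.

Let $\mathcal B_H\subset\mathcal C_H$ be the part on which the sum in the lemma exceeds $\eta K$ in absolute value. If the event in the lemma occurs with exceptional set $\mathcal F$, then Lemma 3 and (A.8) show that $\zeta\in\bigcup_H\mathcal B_H$.

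*Step 4: rotation.* Fix $H$, and let $H_l$ be its part in block $l$. Linear independence gives $|H_l|\le2m$. If $\sum_{i\in H_l}\alpha_i$ is an integer, then $\sum_{i\in H_l}\alpha_i\mathbf B(U_i)\in\mathbb G$. Subtracting this vector from $\zeta_l$ adds $\alpha_i$ to $a_i$ for $i\in H_l$ and changes no other score.

Draw the $\alpha_i$ uniformly modulo one, subject to $\sum_{i\in H_l}\alpha_i=0$ modulo one for each $l\notin\mathcal F$. Let $R_\alpha$ be the map of $\zeta$ that adds these numbers to the scores and reduces the results into $[\tau-1,\tau)$. It is a piecewise translation with inverse $R_{-\alpha}$, so it preserves Haar measure.

For each $\zeta\in\mathcal C_H$, the image lies in $\mathcal C_H$ for almost every $\alpha$. The map moves $\zeta$ by at most $K$ in $\ell^1$, so it changes the density by a factor at most $\exp(\eta^2K/8)$. A change of variables and Fubini's theorem give
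$$\Pr(\zeta\in\mathcal B_H)\le\exp(\eta^2K/8)\,\mathrm E\{\mathbf 1(\zeta\in\mathcal C_H)\Pr\nolimits_\alpha(R_\alpha\zeta\in\mathcal B_H)\}.$$

Discard the scores in $\mathcal F$ and one score in each other block. For large $n$ this removes at most $\eta K$ terms, whose total contribution is at most $\eta K/2$. The remaining rotated scores are independent and uniform on $(\tau-1,\tau)$. By Hoeffding's inequality, the inner probability is at most $2\exp(-\eta^2K/2)$.

Sum over the disjoint sets $\mathcal C_H$, and then over the at most $2^{K/m}$ choices of $\mathcal F$. The total is at most $2\exp(-\eta^2K/4)$. Adding the probability from Step 2 proves the lemma. □

### A.3. Proofs for Section 4

**Proof of Theorem 3.** By (A.8),
$$G(\beta)=\sum_i\psi(e_i^\beta)\tilde Z_i+V(\beta)+\sum_ia_i(\pi-\pi_K)(U_i),\qquad V(\beta)=\sum_i\{a_i-\psi(e_i^\beta)\}\tilde Z_i.$$
The functions $\psi(e-Z^\top b)\tilde Z$ form a Donsker class [17] and are $L^2$-continuous at $b=0$. Their mean is $-\Phi b+O(|b|^2)$.

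In the last sum, $a_i=\psi(e_i)$ except at $O(n\kappa)$ indices. That sum is therefore $O_p(\sqrt n/K+n\kappa/K)$. Hence, uniformly for $|b|\le r_n$,
$$G(\beta)=n\Phi(\beta^*-\beta)+V(\beta)+o_p(\sqrt n+n|b|),\qquad \beta^*=\beta_0+\Phi^{-1}\mathbb P_n\psi(e)\tilde Z.\tag{A.10}$$

Under $\Pr_\beta$, condition on $(U_i,e_i^\beta)_{i\le n}$. On $\mathcal E_\beta$ this fixes the scores, while the $\tilde Z_i$ remain independent and centered. At most $Cn\kappa$ terms of $V(\beta)$ are nonzero, so Hoeffding's inequality gives
$$\Pr\nolimits_\beta[\mathcal E_\beta\cap\{|V(\beta)|>z\}]\le C\exp\{-cz^2/(n\kappa)\}.\tag{A.11}$$
Put $u^*=\sqrt n(\beta^*-\beta_0)$. By (A.9)–(A.11), for each fixed $u$,
$$n^{-1/2}G(\beta_0+u/\sqrt n)=\Phi(u^*-u)+o_p(1).$$

Suppose $\bar\beta=\beta_0+\bar u/\sqrt n$ has scores with $G(\bar\beta)=o(\sqrt n)$, and that $|\bar u-u^*|>2\varepsilon$. Since $u^*$ is tight, we can choose $u$ from a fixed fine finite net, close to the point at distance $\varepsilon$ from $u^*$ toward $\bar u$. The component of $n^{-1/2}G$ at $u$ in the direction $\bar u-u$ is then at most $-c\varepsilon$. Monotonicity of subgradients makes it at least $-o(1)$, a contradiction. Thus $\bar\beta=\beta^*+o_p(n^{-1/2})$, uniformly over such points.

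The joint minimizer has scores with $G=0$, which proves its asymptotic normality. At a rest point, optimality in $\beta$ gives multipliers $a_i'\in[\tau-1,\tau]$ with $\sum_ia_i'Z_i=0$. These agree with the $a_i$ except at zero residuals, of which there are almost surely at most $K+p$. So $|G|\le C(K+p)$ at every rest point, which proves sufficiency of $K=o(\sqrt n)$.

For necessity, apply Theorem 4(b) along a subsequence with $K\ge c\sqrt n$. It gives exact rest points at distance of order $K/n$ from $\hat\beta$. The proof of Theorem 4 uses only the facts already established. □

**Proof of Theorem 4.** Put $t=K/n+|b|$. Then $nt^2\ge c$, and $t\to0$ uniformly. By Lemma 3, the change in the frozen loss decomposes as
$$L_n\{\beta+v,\hat\delta(\beta)\}-L_n\{\beta,\hat\delta(\beta)\}=-G(\beta)^\top v+F_1(v)+F_2(v),\tag{A.12}$$
where
$$F_1(v)=\sum_{i\in H}\{\tfrac12|Z_i^\top v|+(a_i-\tau+\tfrac12)Z_i^\top v\},\qquad F_2(v)=\sum_{i\notin H}(|Z_i^\top v|-|r_i|)_+\mathbf 1(r_iZ_i^\top v>0).$$

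There are polynomially many grid points. By (A.9), an estimate holds at all of them with probability tending to one if its failure on $\mathcal E_\beta$ has $\Pr_\beta$-probability at most $C\exp(-E)$, where $E/(nt^2+\ln n)\to\infty$ uniformly. We check this for each term.

*The linear term.* Take $z=\eta' nt$ in (A.11), for any fixed $\eta'>0$. The exponent has order $nt^2/\kappa$. It dominates $nt^2$ because $\kappa\to0$, and by (B3) it is at least a positive power of $n$. Since $\hat\beta=\beta^*+o_p(n^{-1/2})$, (A.10) gives
$$G(\beta)=n\Phi(\hat\beta-\beta)+o_p(nt).\tag{A.13}$$

*The friction term.* First suppose $t\le RK/n$ for a fixed $R$, and fix a unit vector $v$. Condition on $(U_i,e_i^\beta)_{i\le n}$. By Hoeffding's inequality, $F_1(v)$ is within $\eta'K$ of
$$\frac12\sum_{i\in H}\mathrm E(|Z^\top v|\mid U=U_i)+\sum_{i\in H}(a_i-\tau+\tfrac12)\pi(U_i)^\top v,$$
except with probability $2\exp(-cK)$.

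By Schoenberg–Whitney, the $j$th smallest $U_i$ with $i\in H$ is $j/K+O(1/K)$. By (B1), the first term is therefore $Kh(v)+o(K)$. Lemma 4 controls the second, and $K/(nt^2+\ln n)\to\infty$ in this range.

The function $F_1$ is positively homogeneous and $CK$-Lipschitz, so a finite net extends the estimate to all $v$. When $t>RK/n$, both $F_1(v)$ and $Kh(v)$ are at most $Cnt|v|/R$. Letting $R$ be large gives, uniformly,
$$F_1(v)=Kh(v)+o_p(nt)|v|.\tag{A.14}$$

*The quadratic term.* Fix $v/t$. Under $\Pr_\beta$, condition on the covariates, on $H$, on $(e_i^\beta)_{i\in H}$ and on the signs of the other residuals. Whether (A.8) holds depends only on the $U_i$, $H$ and those signs. The other errors are therefore independent, each with density $f$ truncated to one side of $(\hat g_\beta-g)(U_i)$.

When $\|\hat g_\beta-g\|_\infty\le\kappa$, the conditional mean of $F_2(v)$ is
$$\{1+O(\kappa)\}\frac{f(0)}2\sum_{i\notin H}\left\{\frac{(Z_i^\top v)_+^2\mathbf 1(r_i>0)}{1-\tau}+\frac{(Z_i^\top v)_-^2\mathbf 1(r_i<0)}{\tau}\right\}.$$
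The summands of $F_2(v)$ lie in $[0,Ct]$ and have total variance at most $Cnt^3$. By Bernstein's inequality, a deviation of $\eta'nt^2$ has probability at most $2\exp(-cnt)$. This exponent is large enough.

In the displayed mean, replace the signs of the $r_i$ by those of the $e_i$ and restore the indices in $H$. This changes it by $O(n\kappa t^2)$. Under the true law, the law of large numbers then gives
$$F_2(v)=\tfrac n2v^\top Mv+o_p(nt^2).\tag{A.15}$$
By convexity, this extends from finite nets to $|v|\le Rt$ for every fixed $R$.

By (A.13)–(A.15), the convex function (A.12) is within $o_p(nt^2)$, on $|v|\le Rt$, of
$$n(\beta-\hat\beta)^\top\Phi v+Kh(v)+\tfrac n2v^\top Mv.$$
This function is strongly convex with modulus $cn$. Its minimizer is $(K/n)\{\mathcal T(x)-x\}=O_p(t)$. Every minimizer of (A.12) is therefore within $o_p(t)$ of that point. Since $t=O_p(1)(K/n)(1+|x|)$ and rounding costs $o(K/n)$, part (a) follows.

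If $\|x\|_\star\le1-\eta$, then $t=O_p(K/n)$. Using $F_2\ge0$, we see that (A.12) is at least $K\{\eta h(v)-o_p(1)|v|\}$ for all $v$. By (A5) and (A6), $h(v)\ge c|v|$. Thus $v=0$ is the unique minimizer, which proves (b). □

**Proof of Theorem 5.** Let $v=\mathcal T(x)-x$. Optimality in (3) gives $z\in\mathcal Z$ with $z^\top v=h(v)$ and
$$-\Phi x=Mv+z,\qquad -\Phi\mathcal T(x)=(M-\Phi)v+z.\tag{A.16}$$
If $\|x\|_\star\le1$, then $v=0$. Otherwise $v\ne0$, and multiplying the second identity by $v^\top$ gives $\|\mathcal T(x)\|_\star\ge1$. Hence
$$\|\mathcal T(x)\|_\star\ge\min(1,\|x\|_\star).\tag{A.17}$$

Let $\varrho(x)$ be the distance from $-\Phi x$ to $\mathcal Z$ in the norm $(y^\top M^{-1}y)^{1/2}$. For every $z'\in\mathcal Z$, we have $(-\Phi x-z')^\top v\ge v^\top Mv$. Together with (A.16), this shows that $\varrho(x)=(v^\top Mv)^{1/2}$ and $\varrho\{\mathcal T(x)\}\le\nu\varrho(x)$.

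Choose $r_n\to0$ with $|\beta^{(0)}-\beta_0|+K/n=o_p(r_n)$, and apply Theorem 4 with a small $\eta$. As long as the iterates stay within $r_n$ of $\beta_0$,
$$\varrho(x^{(j+1)})\le(\nu+C\eta)\varrho(x^{(j)})+C\eta.$$
By induction, $|x^{(j)}|\le C(1+|x^{(0)}|)$, so they do stay there. Also $\limsup_j\varrho(x^{(j)})\le C\eta$, which gives the upper bound.

For the lower bound, an iterate with $\|x\|_\star\le1-\varepsilon$ never moves again, by Theorem 4(b). If $\|x\|_\star>1-\varepsilon$ and $|x|\le R$, then (A.17) gives
$$\|x^+\|_\star\ge1-\varepsilon-C\eta(1+R)\ge1-2\varepsilon$$
for small $\eta$. When $x^{(0)}=O_p(1)$, a large fixed $R$ bounds all iterates with probability arbitrarily close to one, and the proof is complete.

When $M-\Phi$ is positive definite, (A.16) gives $\mathcal T(x)=M^{-1}(M-\Phi)x-M^{-1}z$, so $|\mathcal T(x)|\ge c|x|-C$. For large $R$ and small $\eta$, an iterate with $|x|>R$ then has $\|x^+\|_\star\ge1$. The lower bound follows by induction in this case too. □
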